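# Unbiased Inference of Network Statistics at the Rate of the Fastest Mixing Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avrachenkov, Ribeiro and Sreedharan showed that random walk tours from a super-node give unbiased estimates of sums over an unknown network, with a variance controlled by the spectral gap of the simple random walk. We replace that gap by $\gamma$, the largest spectral gap of *any* reversible walk on the network with a prescribed stationary distribution. The crawler is not told the optimal walk and does not compute it. Our estimator is exactly unbiased, and on $n$ nodes it reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1}\sqrt{n/\gamma}\,\log n)$ expected neighborhood queries. This covers node statistics, and it covers edge statistics when queries show the degrees of neighbors. When they do not, edge statistics cost $O((n/\gamma)^{2/3}\log n)$ queries at fixed accuracy, with $\gamma$ taken for the uniform distribution. Both bounds are optimal among all crawlers, up to logarithmic factors.

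**Keywords:** random walk on graphs, graph sampling, unbiased estimation, fastest mixing Markov chain, vertex expansion.

## 1 Introduction

How many requests does it take to count the users of an Online Social Network (OSN), or the friendships of a given type? Must this number grow when users form dense communities? A random walk is slow to leave such a community even if every member has a friend outside it, and the usual guarantees for crawling deteriorate accordingly. We show that this loss can be avoided.

Let $G=(V,E)$ be a simple undirected labeled graph with $n$ nodes, $M$ edges, degrees $d_v$ and no isolated node. We know only a set $I$ of seed nodes that meets every connected component. One seed suffices if $G$ is connected. A *query* to a known node returns its label and its list of neighbors. We seek unbiased estimates of edge and node statistics,

$$\mu(G)=\sum_{\{u,v\}\in E}f(u,v),\qquad \mu_{\rm node}(G)=\sum_{v\in V}g(v).$$

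Here $g(v)$ can be evaluated once $v$ has been queried, and the symmetric function $f(u,v)$ once both $u$ and $v$ have been. For example, the triangle count is an edge statistic. Only queries are charged.

Theorem 1 of Avrachenkov, Ribeiro and Sreedharan [1] merges the seeds into a super-node and gives an unbiased estimate of $\mu(G)$ from $m$ random walk tours. For $|f|\le B$ its variance is $O(B^2M^2/(m\delta))$, where $\delta$ is the spectral gap of the simple random walk after merging.

### Contributions

Let $\gamma_{\mathbf 1}$ be the largest spectral gap of a reversible chain that moves along edges of $G$ and has the uniform stationary distribution. Define $\gamma_d$ likewise for the distribution proportional to the degrees. For $|f|,|g|\le B$ we obtain exactly unbiased estimators with the following guarantees.

| Statistic | A query shows | Root mean square error | Expected queries |
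|---|---|---|---|
| node | neighbors | $\varepsilon Bn$ | $O(\varepsilon^{-1}\sqrt{n/\gamma_{\mathbf 1}}\,\log n)$ |
| edge | neighbors and their degrees | $\varepsilon BM$ | $O(\varepsilon^{-1}\sqrt{n/\gamma_d}\,\log n)$ |
| edge | neighbors | $\varepsilon BM$ | $O(\varepsilon^{-4/3}(n/\gamma_{\mathbf 1})^{2/3}\log n)$ |

We also prove lower bounds for arbitrary crawlers, biased or not. Up to logarithmic factors and the trivial limit of $n$ queries, they match the first two rows in all parameters and the third row for fixed $\varepsilon$.

The gap $\gamma_d$ is never smaller than that of the simple random walk on $G$, and $\gamma_{\mathbf 1}$ is never smaller than that of the Metropolis walk. Each can be larger by a factor of order $n$. Moreover, $\gamma_{\mathbf 1}$ cannot decrease when edges are added. So a bounded-degree expander keeps its $O(\varepsilon^{-1}\sqrt n\log n)$ guarantee for node statistics whatever communities are laid on top of it.

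### Related Work

Tour estimators go back to Massoulié et al. [2] and Cooper, Radzik and Siantos [3]. The latter also use weighted walks, with weights specified in advance. The closest work is [1], which introduced the super-node. Teixeira et al. [4] shorten the tours by stratification, at the price of a finite-sample bias.

For the size of a network, Katzir, Liberty and Somekh [5] count collisions among stationary samples, and Kanade, Mallmann-Trenn and Verdugo [6] give lower bounds. Ben-Hamou, Oliveira and Peres [7] estimate $M$ within a constant factor in $O(\delta^{-3/4}\sqrt{M/d_{\min}})$ steps, with $\delta$ the gap of the simple random walk on $G$. They show that this is optimal for algorithms that observe random walks. Chierichetti and Haddadan [8] determine the cost of estimating node averages in terms of mixing time and average degree. Ben-Eliezer et al. [9] avoid the mixing time by exploiting a core–periphery structure, and they study both query models used here. We know of no published crawler with a guarantee in terms of the fastest mixing chain.

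That chain was introduced by Boyd, Diaconis and Xiao [10] and related to vertex expansion in [11, 12]. Several of our tools have precedents. The auxiliary root resembles the restarts of [13]. Keeping one link to each adjacent random cluster is used for spanners in [14], and components of random node samples are studied in [15]. Lemma 2 is a node analogue of the sampling lemma of Karger, Klein and Tarjan [16]. We remove bias by the random truncation of McLeish [17] and of Rhee and Glynn [18]. Our lower bounds adapt the expander constructions of [7, 8] and the hidden clique of Goldreich and Ron [19].

Section 2 states and proves the theorems. Section 3 gives an example and Section 4 concludes. The appendix verifies the gaps of the graphs used in the lower bounds.

## 2 Network Estimation from Tours through Random Super-nodes

Section 2.1 defines the gap and the network on which our tours run. Section 2.2 states the upper and lower bounds, which are proved in Sections 2.3 and 2.4.

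### 2.1 Preliminaries

The letter $C$ denotes an absolute constant that may change from line to line.

Each node has a *mass* $\theta_v\in[1,n]$, which the crawler knows as soon as it knows of $v$. The choice $\theta=\mathbf 1$ needs no extra information, and we then speak of *plain* queries. The choice $\theta=d$ needs *degree-revealing* queries. For a function $g$ on $V$ and a set $A\subseteq V$, write

$$g(A)=\sum_{v\in A}g(v),\qquad \Theta=\theta(V),\qquad \|g\|^2=\sum_{v\in V}\frac{g(v)^2}{\theta_v}.$$

Call symmetric weights $w_{xy}\ge0$ *admissible* if $\sum_y w_{xy}\le\theta_x$ for all $x$, and $w_{xy}=0$ unless $xy\in E$ or $x,y\in I$. They describe a reversible chain that moves from $x$ to $y$ with probability $w_{xy}/\theta_x$ and otherwise stays put. Moves between seeds are allowed so that disconnected graphs are covered. Define

$$\gamma_\theta=\max_{w\text{ admissible}}\ \min_{h\text{ nonconstant}}\frac{\mathcal E_w(h)}{\sum_v\theta_v(h(v)-\bar h)^2},\qquad \mathcal E_w(h)=\sum_{\{x,y\}}w_{xy}(h(x)-h(y))^2, \tag{1}$$

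where $\bar h=\sum_v\theta_vh(v)/\Theta$. This is the spectral gap of an irreducible chain, so $0<\gamma_\theta\le2$.

Fix a set $Z\supseteq I$ and a set $R\subseteq V$ of *marked* nodes. A *cluster* is a connected component of the induced graph $G[R]$. The weighted network $H=H(Z,R)$ has as its states the unmarked nodes, the clusters and a new root $\rho$. Let $[v]$ be the state containing $v$. There are three kinds of links.

1. Each $z\in Z$ contributes weight $\theta_z$ between $\rho$ and $[z]$.
2. Each unmarked node $x$ has one link of weight $\theta_x$ to each cluster adjacent to it.
3. An edge $xy$ between unmarked nodes becomes a link of weight $\min(\theta_x,\theta_y)$ if no cluster is adjacent to both ends. Otherwise it is dropped.

Write $c(s,s')$ for the weight between two states and $c(s)=\sum_{s'}c(s,s')$, so that $c(\rho)=\theta(Z)$. The network is connected, since the ends of each edge of $G$ remain connected and $Z$ meets every component.

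A *tour* is a walk $X_0=\rho,X_1,\dots,X_\xi=\rho$ with transition probabilities $c(s,s')/c(s)$, stopped at its first return. If $m$ independent tours make $\nu(s)$ visits in total to the state $s$, we set

$$W_v=\frac{\theta(Z)}{m}\cdot\frac{\nu([v])}{c([v])},\qquad Wg=\sum_vW_v\,g(v). \tag{2}$$

#### Cluster Motivation

We will mark each node $v$ independently with probability $p_v=\min(1,\theta_v/\lambda)$, for a parameter $\lambda>0$. The clusters act as many random super-nodes, and they serve three purposes.

- *Keeping every good walk.* The network $H$ is as well connected as any admissible chain, up to a factor 2.
- *Shortening the tours.* The unmarked states have expected total weight $O(\lambda n)$, however dense $G$ is.
- *Paying for their own exploration.* A crawler that meets many marked nodes has seen a large mass of nodes. It can add these to $Z$ without querying them.

### 2.2 Main Results

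**Theorem 1.** *There is a crawler that takes the seeds and a budget $T\in\{2,4,8,\dots\}$ and returns an estimate $\hat\mu$ of a given node or edge statistic. It needs no knowledge of $n$, $M$ or $\gamma_\theta$. On every graph, $\hat\mu$ is unbiased and the expected number of queries is at most $CT\log n$. If $T\ge n$, the estimate is exact. If $T\ge\sqrt n$, the following bounds hold.*

*(i) For a node statistic,*
$$\operatorname{Var}\hat\mu\le \frac{Cn}{\gamma_\theta T^2}\;\Theta\sum_v\frac{g(v)^2}{\theta_v}.$$

*(ii) For an edge statistic with $|f|\le B$,*
$$\operatorname{Var}\hat\mu\le \frac{Cn}{\gamma_\theta T^2}\;B^2\,\Theta\sum_v\frac{d_v^2}{\theta_v}.$$

*(iii) For an edge statistic with $|f|\le B$ and $\theta=\mathbf 1$, also*
$$\operatorname{Var}\hat\mu\le \frac{Cn}{\gamma_{\mathbf 1}T^{3/2}}\;B^2M^2 .$$

The rows of the table follow from (i) with $\theta=\mathbf 1$, from (ii) with $\theta=d$, and from (iii). Part (ii) also gives the square-root rate with plain queries whenever $n\sum_vd_v^2=O(M^2)$.

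**Remark 1.** Let $\partial A$ be the set of nodes outside $A$ with a neighbor in $A$. The vertex expansion is
$$\psi_\theta=\min\Big\{1,\ \min_{0<\theta(A)\le\Theta/2}\theta(\partial A)/\theta(A)\Big\}.$$
By [12, Theorem 1.4], which extends [11], we have $\gamma_\theta\ge\psi_\theta^2/(C\log n)$. Hence $O(\sqrt n\,\log^{3/2}n/(\varepsilon\psi_{\mathbf 1}))$ plain queries suffice for bounded node statistics, whatever the degrees and the mixing time.

The next theorem shows that the rates cannot be improved, even for counting nodes or edges.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge1/c_0$, $0<\gamma\le c_0$ and $0<\varepsilon\le1/50$. Consider crawlers that start from one seed and may know $N,\gamma,\varepsilon$.*

*(a) Suppose a crawler with degree-revealing queries estimates $n$, or estimates $M$, with relative root mean square error at most $\varepsilon$ on all connected graphs with $n\le N$ and $\min(\gamma_{\mathbf 1},\gamma_d)\ge\gamma$. Then on one of them its expected number of queries is at least*
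$$c_0\min\{N,\ \varepsilon^{-1}\sqrt{N/\gamma}\}.$$

*(b) Suppose a crawler with plain queries estimates $M$ with relative root mean square error at most $1/10$ on all connected graphs with $n\le N$ and $\gamma_{\mathbf 1}\ge\gamma$. Then on one of them its expected number of queries is at least*
$$c_0\min\{N/\log N,\ (N/\gamma)^{2/3}\}.$$

In particular, with plain queries on vertex expanders, the optimal exponent of $n$ is $1/2$ for node statistics and $2/3$ for edge statistics.

### 2.3 Proof of Theorem 1

Lemma 1 bounds the variance of the tours and Lemma 2 their length. Lemma 3 analyzes a procedure that finds suitable $Z$, $\lambda$ and $m$. We then treat edge statistics and remove the bias caused by this search.

#### 2.3.1 Impact of the optimal gap on variance

**Lemma 1.** *For every fixed $Z\supseteq I$ and $R$, and every $g:V\to\mathbb R$,*
$$\mathbb E[Wg]=g(V),\qquad \operatorname{Var}(Wg)\le\frac{20}{\gamma_\theta m}\big(g(V)^2+\theta(Z)\|g\|^2\big).$$

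*Proof.* The walk on $H$ has stationary distribution proportional to $c(\cdot)$. A tour therefore visits a state $s\ne\rho$ on average $c(s)/\theta(Z)$ times, which gives $\mathbb EW_v=1$.

*Step 1: comparison with an admissible chain.* Let $h$ be a function on states with $h(\rho)=0$. Write $h(v)=h([v])$ and
$$\mathcal E=\sum_{\{s,s'\}}c(s,s')(h(s)-h(s'))^2.$$
We claim that $\mathcal E_w(h)\le2\mathcal E$ for every admissible $w$. Bound the term of each pair $\{x,y\}$ in $\mathcal E_w(h)$ as follows.

- If $x,y$ are nonadjacent seeds, the term is at most $2w_{xy}(h(x)^2+h(y)^2)$. Charge it to their root links.
- If $xy$ is an edge with both ends marked, the term is zero.
- If $xy$ is an edge with $x$ unmarked and $y$ marked, charge the term to the link from $x$ to $[y]$.
- If $xy$ is a dropped edge, choose a cluster $s$ adjacent to both ends. The term is at most $2w_{xy}[(h(x)-h(s))^2+(h(y)-h(s))^2]$. Charge it to these two links.
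- If $xy$ is a link of the third kind, use $w_{xy}\le\min(\theta_x,\theta_y)$.

A root link or cluster link of $x$ receives a total coefficient of at most $2\sum_yw_{xy}\le2\theta_x$. This proves the claim, and (1) yields
$$\sum_v\theta_v(h(v)-\bar h)^2\le2\mathcal E/\gamma_\theta. \tag{3}$$
The root links give $\sum_{z\in Z}\theta_zh(z)^2\le\mathcal E$. Summing $\bar h^2\le2h(z)^2+2(h(z)-\bar h)^2$ over $Z$ with weights $\theta_z$, we get
$$\theta(Z)\,\bar h^2\le2\mathcal E+4\mathcal E/\gamma_\theta\le8\mathcal E/\gamma_\theta. \tag{4}$$

*Step 2: the second moment of a tour.* For a state $s\neq\rho$ let $g(s)=\sum_{[v]=s}g(v)$ and $\phi(s)=g(s)/c(s)$. Take $h(s)$ to be the expected sum of $\phi$ along the walk from $s$ until it reaches $\rho$, including the starting state, with $h(\rho)=0$. Conditioning on the first step gives
$$\sum_{s'}c(s,s')(h(s)-h(s'))=g(s).$$
Multiplying by $h(s)$ and summing gives $\mathcal E=\sum_vg(v)h(v)$.

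Let $S=\sum_{t=1}^{\xi-1}\phi(X_t)$. Then $S^2\le2\sum_t\phi(X_t)\sum_{t'\ge t}\phi(X_{t'})$, so the Markov property gives
$$\mathbb ES^2\le2\sum_{s\ne\rho}\frac{c(s)}{\theta(Z)}\phi(s)h(s)=\frac{2\mathcal E}{\theta(Z)}.$$
Thus $\operatorname{Var}(Wg)\le2\theta(Z)\mathcal E/m$. By (3), (4) and Cauchy–Schwarz,
$$\mathcal E=g(V)\bar h+\sum_vg(v)(h(v)-\bar h)\le\sqrt{\frac{10\,\mathcal E}{\gamma_\theta}}\,\sqrt{\frac{g(V)^2}{\theta(Z)}+\|g\|^2}.$$
Solving for $\mathcal E$ completes the proof. ∎

#### 2.3.2 Impact of marking on tour length

**Lemma 2.** *Mark the nodes independently with probabilities $p_v=\min(1,\theta_v/\lambda)$, and let $K=\sum_{x\in V\setminus R}c(x)$. Then $\mathbb EK\le5\lambda n$. If $\theta=\mathbf 1$, then also $K\le4M$.*

*Proof.* For any node $x$, let $k(x)$ be the number of components of $G[R\setminus\{x\}]$ adjacent to $x$. For any edge $xy$, let $A_{xy}$ be the event that no component of $G[R\setminus\{x,y\}]$ is adjacent to both ends. An unmarked node has $p_x<1$, so $\theta_x=\lambda p_x$. The three kinds of links therefore give
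$$K\le\lambda n+\lambda\sum_{x\in V}p_xk(x)+2\lambda\sum_{xy\in E}\min(p_x,p_y)\mathbf 1(A_{xy}). \tag{5}$$

Let $F$ consist of a spanning tree of each cluster. If $x\in R$, each component counted by $k(x)$ is joined to $x$ by an edge of $F$, so $k(x)\le\deg_F(x)$. Since $k(x)$ is independent of the mark of $x$,
$$\mathbb E\sum_xp_xk(x)=\mathbb E\sum_{x\in R}k(x)\le2n.$$

If $x,y\in R$ and $A_{xy}$ holds, then $xy$ is a bridge of $G[R]$ and so belongs to $F$. The event $A_{xy}$ is independent of the marks of $x$ and $y$, and $\min(p_x,p_y)=p_xp_y\min(1/p_x,1/p_y)$. Hence
$$\mathbb E\sum_{xy\in E}\min(p_x,p_y)\mathbf 1(A_{xy})\le\mathbb E\sum_{xy\in F}\min\Big(\frac1{p_x},\frac1{p_y}\Big)\le\mathbb E\sum_{v\in R}\frac1{p_v}=n.$$
For the second inequality, root each tree and assign every edge to its endpoint farther from the root. Substituting in (5) gives $\mathbb EK\le5\lambda n$.

If $\theta=\mathbf 1$, then $c(x)\le1+d_x$ for unmarked $x$, so $K\le n+2M\le4M$. ∎

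#### 2.3.3 The adaptive crawl

An **attempt** with parameters $(Z,m)$ sets $\lambda=\theta(Z)/T$ and tries to simulate $m$ tours on $H(Z,R)$ with fresh marks.

The attempt keeps a register of nodes. It starts by registering $Z$ and drawing the marks of these nodes. Unregistered nodes that appear in the answer to a query are registered one at a time. If the registered mass reaches $2\theta(Z)$, the attempt stops at once. Otherwise the mark of the new node is drawn.

Before each step of the walk, the crawler queries the current state if it is an unmarked node. It then queries registered marked nodes until all of them have been queried. At this point it knows every cluster that contains a registered node, together with that cluster's neighbors. So it knows all links at the current state, and it can take the step.

An attempt ends in one of three ways.

- **Growth:** the registered mass reaches $2\theta(Z)$.
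- **Timeout:** the tours make their $(T+1)$-st visit to an unmarked node.
- **Completion:** all $m$ tours finish. The vector $W$ of (2) is then known, and it is supported on queried nodes.

The decision to draw a node's mark does not depend on that mark, and the nodes whose marks are drawn have total mass below $2\theta(Z)$. The expected number of marked nodes found is therefore at most $2\theta(Z)/\lambda=2T$. So an attempt makes at most $3T$ queries in expectation.

An attempt is an initial part of an *ideal experiment*, in which all marks are drawn in advance and all $m$ tours are finished. In that experiment the expected number of visits to unmarked nodes is $m\,\mathbb EK/\theta(Z)$. Lemma 2 and Markov's inequality give
$$\mathbb P(\text{timeout})\le\frac{5mn}{T^2},\qquad\text{and, if }\theta=\mathbf 1,\qquad \mathbb P(\text{timeout})\le\frac{4mM}{|Z|\,T}. \tag{6}$$

A **run** with budget $T$ begins with a breadth-first search of at most $T$ queries. If this exhausts the graph, which happens exactly when $T\ge n$, the run returns the true value. Otherwise it sets $Z=I$ and $m=T$, and makes attempts until $r=\log_2T$ vectors have been recorded.

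- After a completion, it records $W$ and doubles $m$.
- After a growth, it replaces $Z$ by the registered set and multiplies $m$ by 4.
- After a timeout, it halves $m$ if $m>1$. If instead $m=1$, it records the zero vector.

Let $\overline W$ be the average of the recorded vectors, and put $\kappa=\log n/\log T$.

**Lemma 3.** *Let $2\le T<n$. A run makes $O(T\log n)$ queries in expectation, and for every $g$,*
$$\mathbb E\big(\overline Wg-g(V)\big)^2\le\frac{C\kappa}{\gamma_\theta}\Big(\frac{n}{T^2}\,g(V)^2+\beta\,\|g\|^2\Big) \tag{7}$$
*with $\beta=n\Theta/T^2$. If $\theta=\mathbf 1$, then (7) also holds with $\beta=n\sqrt M/T^{3/2}$.*

*Proof.* Each growth at least doubles $\theta(Z)\in[1,n^2]$, so the number $u$ of growths is at most $2\log_2n$. Since $\log_2m$ starts at $r$ and stays nonnegative, there are at most $2r+2u$ halvings. The number of attempts is thus at most $3r+3u\le9\log_2n$. This proves the query bound.

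Let $(Z_j,m_j)$ be the parameters of attempt $j$ and let $\mathcal F_j$ be the history before it. Put $a_j=1/m_j$ and $b_j=\theta(Z_j)/m_j$, with $a_j=b_j=0$ if attempt $j$ does not take place. A timeout at most doubles $a_j$, and the other outcomes at least halve it. By (6),
$$\mathbb E[a_{j+1}\mid\mathcal F_j]\le a_j/2+10n/T^2.$$
As $a_1=1/T\le n/T^2$, induction gives $\mathbb Ea_j\le20n/T^2$. Hence $\mathbb Eb_j\le20n\Theta/T^2$.

If $\theta=\mathbf 1$, a growth exactly doubles $|Z|$, so growth and completion both halve $b_j$. The second bound in (6) gives
$$\mathbb E[b_{j+1}\mid\mathcal F_j]\le b_j/2+8M/T.$$
As $b_1\le n/T\le2M/T$, we get $\mathbb Eb_j\le16M/T$. The geometric mean of the two bounds gives $\mathbb Eb_j\le20n\sqrt M/T^{3/2}$. So $\mathbb Eb_j\le20\beta$ for either value of $\beta$.

Let $W^{(j)}$ be the vector of the ideal experiment for attempt $j$, whether or not the attempt completes. By convexity,
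$$\big(\overline Wg-g(V)\big)^2\le\frac1r\sum_j\Big[\big(W^{(j)}g-g(V)\big)^2+g(V)^2\,\mathbf 1(\text{attempt }j\text{ times out with }m_j=1)\Big],$$
where the sum is over all attempts that take place. Apply Lemma 1 conditionally on $\mathcal F_j$ and the marks. The first term then contributes at most
$$\frac{20}{\gamma_\theta}\big(g(V)^2\,\mathbb Ea_j+\|g\|^2\,\mathbb Eb_j\big)$$
in expectation. By (6), the second contributes at most $5n\,g(V)^2/T^2$. There are at most $9\kappa r$ indices $j$, and (7) follows. ∎

#### 2.3.4 The unbiased estimator

*Proof of Theorem 1.* We first turn a run with $2\le T<n$ into an estimate $Y_T$. We show that its mean square error satisfies (i)–(iii) with an extra factor $\kappa$.

*Node statistics.* Put $Y_T=\overline Wg$. Since $g(V)^2\le\Theta\|g\|^2$, Lemma 3 gives
$$\mathbb E\big(\overline Wg-g(V)\big)^2\le\frac{C\kappa n}{\gamma_\theta T^2}\,\Theta\|g\|^2. \tag{8}$$

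*Edge statistics.* Order the nodes by degree, breaking ties by identifier, and write $\succ$ for this order. Put
$$g(v)=\sum_{u\sim v,\ u\succ v}f(u,v),$$
so that $g(V)=\mu(G)$. A *probe* at a queried node $v$ queries a uniformly random neighbor $u$ and returns $d_vf(u,v)\mathbf 1(u\succ v)$. Its mean is $g(v)$. Its second moment $s_v^2$ satisfies
$$g(v)^2\le s_v^2\le B^2d_vd_v^+,$$
where $d_v^+$ counts the neighbors $u\succ v$.

Let $\hat d=\sum_v\overline W_vd_v$. At each $v$ with $\overline W_v>0$, let $\hat g(v)$ be the average of $q_v=\lceil T\,\overline W_vd_v/\hat d\,\rceil$ independent probes. Put $Y_T=\sum_v\overline W_v\hat g(v)$. The number of probes is at most $T$ plus the number of nodes already queried. Conditioning on $\overline W$ gives
$$\mathbb E(Y_T-\mu(G))^2\le\mathbb E\big(\overline Wg-g(V)\big)^2+\mathbb E\sum_{v:\,\overline W_v>0}\overline W_v^2\,s_v^2/q_v. \tag{9}$$

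For (ii), use $|g(v)|\le s_v\le Bd_v$. The first term of (9) is bounded by (8). The second is at most $B^2\,\mathbb E\hat d^{\,2}/T$. Applying (8) to the degree function, and using $(2M)^2\le\Theta\|d\|^2$, we get
$$\mathbb E\hat d^{\,2}\le2\Theta\|d\|^2\Big(1+\frac{C\kappa n}{\gamma_\theta T^2}\Big).$$
The required bound follows because $1/T\le2n/(\gamma_\theta T^2)$.

For (iii), take $\theta=\mathbf 1$ and $\beta=n\sqrt M/T^{3/2}$. We have $(d_v^+)^2\le d_v^+d_v\le2M$, because each neighbor $u\succ v$ has degree at least $d_v$. Therefore
$$\|g\|^2\le\sum_vs_v^2\le B^2(2M)^{3/2}.$$
By (7) and $|g(V)|\le BM$, the first term of (9) is at most $C\kappa nB^2M^2/(\gamma_{\mathbf 1}T^{3/2})$.

Next apply (7) to the indicator of a single node. Since $T<n\le2M$, we have $\beta\ge\max(n/T^2,1/\sqrt2)$, and so $\mathbb E\overline W_v^2\le C\kappa\beta/\gamma_{\mathbf 1}$. As $q_v\ge1$, the second term of (9) obeys the same bound as the first.

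*Removing the bias.* Write $\mu$ for the true value, and recall that $Y_T=\mu$ when $T\ge n$. Draw an integer $J\ge0$ with $\mathbb P(J\ge k)=2^{-5k/4}$. Make independent runs with budgets $T,2T,\dots,2^JT$, and return
$$\hat\mu=Y_T+\sum_{k=1}^J2^{5k/4}\big(Y_{2^kT}-Y_{2^{k-1}T}\big).$$
The differences vanish once $2^{k-1}T\ge n$. So the expectation is a finite telescoping sum, and $\mathbb E\hat\mu=\mu$. Also $\hat\mu=\mu$ if $T\ge n$. The expected number of queries is at most
$$\sum_{k\ge0}2^{-5k/4}\,C\,2^kT\log n=O(T\log n).$$

Now let $T\ge\sqrt n$, so that $\kappa\le2$ in every run. Let $\sigma^2$ be the right side of (i), (ii) or (iii). Each of these decreases at least as fast as $T^{-3/2}$, so $\|Y_{2^kT}-\mu\|_{L^2}\le C\sigma2^{-3k/4}$. By the triangle inequality and the independence of $J$,
$$\|\hat\mu-\mu\|_{L^2}\le C\sigma\sum_{k\ge0}2^{5k/8}\,2^{-3k/4}=O(\sigma).\qquad ∎$$

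### 2.4 Proof of Theorem 2

For each large even $b$, fix a simple cubic graph $F_b$ on $b$ nodes whose second smallest Laplacian eigenvalue is at least $1/10$. Such graphs exist by [20]. Raising $\gamma$ or $\varepsilon$ only makes the crawler's task easier, which we use to remove boundary cases.

#### 2.4.1 Proof of part (a)

*Construction.* A *block* is a copy of $F_b$ with a leaf attached at each of its $b$ positions. Take $k$ blocks. In each, choose four distinct uniformly random positions, called *ports* and labeled $(1,\pm)$ and $(2,\pm)$. Let $\sigma_1,\sigma_2$ be independent uniform permutations of the blocks. For each block $a$ and each $i$, add a *connector* edge from the leaf at port $(i,+)$ of $a$ to the leaf at port $(i,-)$ of $\sigma_i(a)$.

The resulting graph $G_k$ has $2bk$ nodes and $(5b/2+2)k$ edges. Blocks receive distinct uniformly random names from $\{1,\dots,N\}$. A node is identified by its block's name and its place in the block. The seed is a fixed non-leaf node of the first block.

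By Lemma 4 in the appendix, we can choose $b$ of order $1/\gamma$ so that, for all large $k$, with probability at least $0.99$ the graph is connected and both gaps are at least $\gamma$. Put $k=\lfloor N/(4b)\rfloor$.

We may assume that $k$ exceeds a large constant, by raising $\gamma$ to a large multiple of $1/N$ if necessary. Likewise we may assume $\varepsilon\ge k^{-1/2}$. These changes affect the claimed bound by only a constant factor. It now suffices to prove a lower bound of order $b\sqrt k/\varepsilon$. We compare $G_k$ with $G_{k'}$, where $k'=\lceil(1+40\varepsilon)k\rceil\le2k$.

*Connectors are slow to find.* Say that a query *tests* a position if it is made at that position or at its leaf. When a port is tested, we reveal its connector and the ports at both ends. This includes everything the query can show about the connector.

In each block, the unrevealed ports are uniformly distributed among the positions that are neither tested nor known ports. If fewer than $b/4$ positions of the block have been tested, at least $b/2$ such positions remain. A test there reveals a new connector with probability at most $8/b$. During $q$ queries, at most $4q/b$ blocks reach $b/4$ tests, and each has four ports. So the first $q$ queries reveal at most $24q/b$ connectors in expectation.

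*Few connectors say little about $k$.* Put $t=\lfloor\sqrt k/(200\varepsilon)\rfloor\le k/2$. Consider one of the first $t$ revealed connectors, and suppose it belongs to $\sigma_i$. Let $j\le t$ be the number of blocks discovered so far, and let $e<j$ be the number of known values of $\sigma_i$. In $G_k$ and $G_{k'}$, the connector leads to a discovered block with probabilities
$$p=\frac{j-e}{k-e}\qquad\text{and}\qquad p'=\frac{j-e}{k'-e}.$$
Given whether the block is old or new, everything else the crawler sees has the same law in both graphs.

We have $p\le t/k\le1/2$ and $(p-p')/p=(k'-k)/(k'-e)\le82\varepsilon$. The Kullback–Leibler divergence of this step is therefore at most
$$\frac{(p-p')^2}{p(1-p)}\le\frac{2(82\varepsilon)^2\,t}{k}.$$
Stop the crawler just before a $(t+1)$-st connector is revealed. By the chain rule and Pinsker's inequality, its views of the two graphs are at total variation distance at most $82\varepsilon t/\sqrt k\le0.41$.

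*Conclusion.* Suppose the expected number of queries is at most $tb/9600$ on every graph of the class. Rescale the output to an estimate of the number of blocks. Consider the event that the crawler halts with at most $t$ revealed connectors and an output of at most $(1+10\varepsilon)k$.

On $G_k$, this event fails only in the following cases.

- The graph is outside the class, with probability at most $0.01$.
- It is in the class and the relative error exceeds $10\varepsilon$, with probability at most $0.01$.
- It is in the class and more than $tb/480$ queries are made, with probability at most $0.05$.
- The first $tb/480$ queries reveal more than $t$ connectors, with probability at most $0.05$.

So the event has probability at least $0.88$ on $G_k$. On $G_{k'}$ it has probability at most $0.02$, because $(1+10\varepsilon)k<(1-10\varepsilon)k'$. This contradicts the bound $0.41$. ∎

#### 2.4.2 Proof of part (b)

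*Construction.* Let $\ell=\lfloor N/2\rfloor$ and $D=(A\gamma)^{2/3}\ell^{1/3}$, where $A$ is a large constant and $c_0\le1/A$. Raising $\gamma$ if necessary, assume $A\log\ell\le D\le\ell^{1/3}$. It suffices to prove a lower bound of order $\ell/D$.

Start with the nodes $1,\dots,\ell$, where node 1 is the seed. Each node other than the seed is independently a *gate* with probability $\eta=D^2/\ell$. The remaining nodes are *ordinary*. Independently, join each pair of ordinary nodes with probability $D/\ell$, and each ordinary node to each gate with probability $1/\ell$.

Let $k$ be the least even integer with $k\ge10\sqrt{\ell D}$. Add new nodes to the gates to form a set $U$ of $k$ nodes. Obtain $G^0$ by placing $F_k$ on $U$, and $G^1$ by placing a clique on $U$. If there are more than $k$ gates, add nothing.

By Lemma 5 in the appendix, with probability $1-o(1)$ both graphs are connected, have at most $N$ nodes, and satisfy
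$$\gamma_{\mathbf 1}\ge\frac{D^2}{Ck},\qquad M(G^0)\le3\ell D,\qquad M(G^1)\ge40\ell D. \tag{10}$$
Here $C$ does not depend on $A$. Since $D^2/k\ge A\gamma/11$, both graphs then belong to the class, provided $A$ is large enough.

*Gates are hard to recognize.* Until a gate is queried, the two graphs give identical answers. Condition on the answers to $t\le t_0=\lfloor\ell/(100D)\rfloor$ distinct queries, and on all queried nodes being ordinary. The likelihood of this history factors over the unqueried nodes.

A known unqueried node other than the seed is adjacent to some number $j\ge1$ of the queried nodes. Its posterior odds of being a gate are
$$\frac{\eta}{1-\eta}\;D^{-j}\Big(\frac{1-1/\ell}{1-D/\ell}\Big)^{t-j}\le\frac{4\eta}{D}=\frac{4D}{\ell},$$
where we used $\eta\le1/2$ and $(1-D/\ell)^t\ge1/2$. So a gate is among the first $t_0$ queries with probability at most $0.04$.

*Conclusion.* Suppose the expected number of queries is at most $t_0/100$ on every graph of the class. Run the crawler on $G^0$ and $G^1$ with the same internal randomness. With probability at least $0.95-o(1)$, it halts without querying a gate and gives the same output on both. By Chebyshev's inequality, each output has relative error at most $1/2$ with probability at least $0.96-o(1)$. For large $N$, these events and (10) hold together with positive probability. The common output is then at most $4.5\ell D$ and at least $20\ell D$, a contradiction. ∎

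## 3 Illustrative example

Consider dense communities joined by weak ties. Take a cubic expander on $n$ nodes, split the nodes into groups of size $s$ with $4\le s\le n/2$, and add all edges inside each group.

At most $3s$ edges leave a group, while its degrees sum to at least $s(s-1)$. The simple and Metropolis walks therefore have gap $O(1/s)$. For the simple walk this remains true after merging any set of nodes that misses two groups. In contrast, the chain that uses only the expander edges shows that $\gamma_{\mathbf 1}$ is bounded below by a constant. The degrees are nearly equal, so parts (i) and (ii) of Theorem 1 estimate bounded node and edge statistics with $O(\varepsilon^{-1}\sqrt n\log n)$ plain queries, for every $s$.

For a concrete comparison, fix $\varepsilon$ and let $s=n^{1/3}$. A super-node of $q<n/s-1$ queried nodes misses two groups. The variance bound of [1] then calls for order $s$ tours, each of mean length at least of order $n/q$. Counting the queries that build the super-node, this guarantee is at best of order $n^{2/3}$, however the super-node is chosen. The bound of [7] is of order $n^{3/4}$. Ours is $O(n^{1/2}\log n)$.

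The mechanism is easy to see here. One marked node in a group removes all edges between that group's unmarked members and gives each of them a single link to a cluster. The weak ties then no longer compete with $s-1$ internal edges.

## 4 Conclusions

Exactly unbiased estimation of network statistics is possible at a cost set by the best reversible walk on the network, although that walk is unknown to the crawler. The resulting rates are optimal up to logarithmic factors. With plain queries on vertex expanders, they also show that counting edges is polynomially harder than counting nodes.

Some limits remain. We have not closed the logarithmic gaps or determined the optimal dependence on $\varepsilon$ in the third row of the table. On very irregular graphs, such as a star, $\gamma_{\mathbf 1}$ can be much smaller than the gap of the simple random walk. There the version to use is $\theta=d$, which needs degree-revealing queries. Finally, unbiasedness holds for every budget, but choosing a budget for a prescribed accuracy requires bounds on $n$ and $\gamma_\theta$.

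## 5 Appendix

Write $h_P$ for the unweighted average of $h$ over a set $P$. For $x\in P$ and $y\in Q$ we have
$$(h_P-h_Q)^2\le3\big[(h_P-h(x))^2+(h(x)-h(y))^2+(h(y)-h_Q)^2\big]. \tag{11}$$

**Lemma 4.** *With probability tending to 1 as $k\to\infty$, uniformly in $b$, the graph $G_k$ of Section 2.4.1 is connected and has $\min(\gamma_{\mathbf 1},\gamma_d)\ge1/(Cb)$.*

*Proof.* By Friedman's theorem [20], the 4-regular multigraph formed by two independent uniform permutations has second adjacency eigenvalue at most $2\sqrt3+0.01$ with probability tending to 1. Its Laplacian gap is then at least $1/2$, and $G_k$ is connected. Assume this holds.

The graph $G_k$ has maximum degree 4, so weight $w=1/4$ on every edge is admissible for both $\theta=\mathbf 1$ and $\theta=d$. A block is an expander with one leaf per node, so
$$\sum_a\sum_{v\in a}(h(v)-h_a)^2\le C\mathcal E_w(h).$$
The connectors form a matching. Summing (11) over them gives $\sum_{\text{connectors }aa'}(h_a-h_{a'})^2\le C\mathcal E_w(h)$. The gap of the multigraph then gives $\sum_a(h_a-h_V)^2\le C\mathcal E_w(h)$. Therefore
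$$\sum_v(h(v)-h_V)^2=\sum_a\sum_{v\in a}(h(v)-h_a)^2+2b\sum_a(h_a-h_V)^2\le Cb\,\mathcal E_w(h).$$
For both choices of mass, the denominator in (1) is at most four times the left side. ∎

**Lemma 5.** *If $A$ is large enough, then with probability $1-o(1)$ as $N\to\infty$, the graphs $G^0$ and $G^1$ of Section 2.4.2 are connected, have at most $N$ nodes, and satisfy (10).*

*Proof.* Each random assertion below holds with probability $1-o(1)$. The number of gates lies between $D^2/2$ and $2D^2$. Since $D\le\ell^{1/3}$, we have $2D^2\le k=o(\ell)$. So there are at most $\ell+k\le N$ nodes, and the set $O$ of ordinary nodes has size $(1-o(1))\ell$. Condition on $O$.

We use the matrix Chernoff bound [21, Theorem 1.1] in the following form. A sum of independent positive semidefinite $j\times j$ matrices of norm at most 2, with mean $\tau\,\mathrm{Id}$, has all eigenvalues in $[2\tau/3,4\tau/3]$ except with probability $2je^{-\tau/C}$. Apply it to the Laplacian of the graph on $O$, restricted to vectors of sum zero, where $\tau=D|O|/\ell$. As $D\ge A\log\ell$, all these eigenvalues lie in $[D/2,2D]$. In particular, all degrees within $O$ are at most $2D$.

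Thus $O$ spans at most $\ell D$ edges. The expected number of edges between $O$ and $U$ is at most $2D^2=o(\ell D)$, and $F_k$ has $3k/2\le\ell D$ edges. Hence $M(G^0)\le3\ell D$, while $M(G^1)\ge\binom k2\ge40\ell D$.

Match the gates to ordinary neighbors greedily, exposing the edges of one gate at a time. At least $\ell/2$ ordinary nodes are always unused. So each gate is matched with conditional probability at least $1-e^{-1/2}>0.39$. This gives a matching of at least $D^2/10$ edges between $O$ and $U$, and both graphs are connected.

Put weight $1/(4D)$ on the edges inside $O$, weight $1/6$ on the edges of $F_k$, and weight $1/2$ on the matching. These weights are admissible for $\theta=\mathbf 1$ in both graphs. The eigenvalue bounds give
$$\sum_{v\in O}(h(v)-h_O)^2+\sum_{v\in U}(h(v)-h_U)^2\le C\mathcal E_w(h).$$
Summing (11) over the matching then gives $D^2(h_O-h_U)^2\le C\mathcal E_w(h)$. Consequently
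$$\sum_v(h(v)-h_V)^2\le\sum_v(h(v)-h_O)^2\le C\mathcal E_w(h)+k(h_O-h_U)^2\le\frac{Ck}{D^2}\,\mathcal E_w(h),$$
which is the bound on $\gamma_{\mathbf 1}$ in (10). ∎
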